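\documentclass[11pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\N{\mathsf N}
\def\bb{\bm b}\def\hb{\widehat{\bm b}}\def\bd{\bm d}\def\be{\bm e}
\def\bff{\bm f}\def\bmm{\bm m}\def\bq{\bm q}\def\bu{\bm u}\def\bv{\bm v}
\def\bw{\bm w}\def\bx{\bm x}\def\by{\bm y}\def\bz{\bm z}
\def\bB{\bm B}\def\bF{\bm F}\def\bG{\bm G}\def\bI{\bm I}\def\bP{\bm P}
\def\bR{\bm R}\def\bS{\bm S}\def\bW{\bm W}\def\bX{\bm X}\def\bZ{\bm Z}
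\def\bbeta{\bm\beta}\def\btheta{\bm\theta}\def\bxi{\bm\xi}
\def\bSigma{\bm\Sigma}\def\bGamma{\bm\Gamma}\def\bPi{\bm\Pi}\def\bOmega{\bm\Omega}
\def\cE{\mathcal E}\def\cG{\mathcal G}\def\fR{\mathfrak R}
\def\dr{\delta_{\rm ridge}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\spn}{span}

\title{The generalization error of an undisclosed iterative algorithm\\
in linear models: a phase transition at the risk of ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistician receives Gaussian regression data with $p\asymp n$ and the
iterates $\hb^1,\dots,\hb^T$ of a first-order algorithm. The update rule is
undisclosed: it may be discontinuous, and it can be neither differentiated nor
run again. This paper determines when the generalization error of the iterates
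can still be estimated. If the design covariance is unknown, this is impossible
already for $T=2$. If it is known, the minimax rate is $n^{-1/(4T-2)}$, with
constants free of $T$. For fixed $T$ the rate improves to $n^{-1/2}$ whenever the
span of the iterates stays away from the true coefficient vector. The admissible
number of iterations has a phase transition. While the span predicts worse than
optimally tuned ridge regression, estimation is possible for $o(n/\log n)$
iterations. Once it predicts better, there is a sharp threshold at an explicit
multiple of $\log n$. The estimators use only inner products of the iterates,
residuals and gradients. They rest on an exact identity: for every algorithm, the
Gram determinant of the training residuals is that of the test residuals times a
product of independent chi-square variables.
\end{abstract}

\section{Introduction}
We work with observations
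\begin{equation}\label{model}
\by=\bX\bb^*+\bm\varepsilon,
\end{equation}
where the $n$ rows of $\bX$ are independent $\N(\bm0,\bSigma)$ vectors in $\R^p$,
the noise is $\N(\bm0,\sigma^2\bI_n)$, and $p$ is of the same order as $n$. The
generalization error of $\bb\in\R^p$ is
\[
r(\bb)=\sigma^2+\|\bSigma^{1/2}(\bb-\bb^*)\|^2 .
\]
When $\bb$ is fitted to the data, the training error misses $r(\bb)$ by an amount
that does not vanish in this regime.

\subsection{Iterative algorithms and the memory matrix}
A first-order algorithm starts at $\hb^1=\bm0$ and reads the data through the
residuals and negative gradients
\[
\bff^t=\by-\bX\hb^t,\qquad \bv^t=n^{-1}\bX^\top\bff^t .
\]
\citet{BT} study updates
$\hb^{t+1}=g_{t+1}(\hb^1,\dots,\hb^t,\bv^1,\dots,\bv^t)$ with Lipschitz maps
$g_t$. From the Jacobians of these maps they build a strictly lower triangular
$T\times T$ \emph{memory matrix} $\widehat{\mathbf A}$. Put
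$\bF=[\bff^1,\dots,\bff^T]$, and let $\bR$ be the Gram matrix of the test
residuals, with entries $\sigma^2+(\hb^t-\bb^*)^\top\bSigma(\hb^{t'}-\bb^*)$.
Their Theorem~2.2 gives, for fixed $T$,
\begin{equation}\label{BT}
\bR=(\bI_T-\widehat{\mathbf A}/n)^{-1}\,\frac{\bF^\top\bF}{n}\,
(\bI_T-\widehat{\mathbf A}/n)^{-\top}+O_P(n^{-1/2}).
\end{equation}
The diagonal entries estimate $r_t=r(\hb^t)$.

\subsection{When the update rule is not available}
Hard thresholding and greedy selection are discontinuous, and their Jacobians
ignore the jumps. Software may return its iterates and hide its code. An analyst
who adjusts the method after looking at each gradient follows no rule that could
be written down. These cases lead us to \emph{trajectory estimators}: measurable
functions of $(\bX,\by,\hb^1,\dots,\hb^T)$ that do not depend on the maps $g_t$.

Formula \eqref{BT} suggests that such estimators might exist. The matrix
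$\bI_T-\widehat{\mathbf A}/n$ has determinant one, so the Jacobians drop out of
$\det\bR$. When $\bSigma$ is known, the leading minors of $\bR$ determine the
coordinates of $\bb^*$ along the orthogonalized iterates, up to sign. What
remains is to recover one sign per iteration.

\subsection{Contributions}
We ask two questions.
\begin{itemize}
\item[(Q1)] Is the memory matrix needed, or does the trajectory already reveal
the generalization error?
\item[(Q2)] If it does, to what accuracy and for how many iterations?
\end{itemize}
Our answers cover all measurable update rules. In this summary $p/n\to\gamma$ and
$\sigma=1$, and $\delta$ is a lower bound on the excess risk of all linear
combinations of $\hb^1,\dots,\hb^{T-1}$.
\begin{itemize}
\item[i)] The ratio $\det(\bF^\top\bF)/\det\bR$ has an exact law that depends only
on $(n,T)$. This gives exact confidence intervals for the smallest risk in the span
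of the iterates (Theorem~\ref{thm:det}).
\item[ii)] If $\bSigma$ is unknown, no trajectory estimator of $r_2$ is uniformly
consistent (Theorem~\ref{thm:unknown}).
\item[iii)] If $\bSigma$ is known, $\delta>0$ and $T$ is fixed, an explicit
recursion estimates the risk at rate $n^{-1/2}$ over the whole span of the
iterates (Theorem~\ref{thm:N}).
\item[iv)] Let $\dr$ be the excess risk of optimally tuned ridge regression. If
$\delta>\dr$, the error is $O(\sqrt{T\log T/n})$. If $0<\delta<\dr$, consistent
estimation is possible below, and impossible above,
\begin{equation}\label{Tstar}
T^*=\frac{\log n}{\log\{\gamma(1+1/\delta)^2\}}
\end{equation}
iterations, to first order. If $\delta=0$, the minimax rate is $n^{-1/(4T-2)}$
(Theorems~\ref{thm:R} and~\ref{thm:minimax}).
\end{itemize}

\subsection{Related literature}
The closest work is \citet{BT}. An asymptotic form of our determinant identity is
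implicit in the proof of their Theorem~2.4, where two LDL decompositions are shown
to share a diagonal. Their estimator has been extended to robust losses and
stochastic gradients \citep{TB24}, to general losses and non-Gaussian designs
\citep{HX}, and to primal--dual methods \citep{TB26}. All of these require
Lipschitz or smoother updates and use their derivatives, as does the approximate
cross-validation of \citet{LRB}. \citet{Lovig} changes the algorithm so that its
training error tracks its test error.

Other methods avoid derivatives by calling the algorithm again. They include
leave-one-out cross-validation \citep{PWT}, Monte Carlo divergences \citep{RBU}
and wild refitting \citep{Wainwright}. \citet{LB} prove hardness results for
evaluating an algorithm that can be called, without assumptions on the data. Here
the data are Gaussian and no call is allowed. We know of no earlier estimator or
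lower bound for this problem. Unlike \eqref{BT}, our estimators use $\bSigma$, and
Theorem~\ref{thm:unknown} shows that they must.

Our main tool is Gaussian conditioning \citep{Bolthausen,BM}.
Lemma~\ref{lem:cond} is an adaptive form of the decomposition of \citet{Bartlett}.
That a Wishart matrix leaves a Wishart remainder after adaptive queries was used by
\citet{BHSW} for lower bounds in optimization. Orthogonalized trajectories also
appear in the non-asymptotic analyses of \citet{LW} and \citet{Reeves}. The latter
meets a $\log n$ horizon when approximating a given algorithm by its state
evolution, whereas \eqref{Tstar} limits every estimator. \citet{CMW} bound the
risk that first-order methods can attain, which is a different question from
estimating it.

\subsection{Notation}
We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product,
and $K=T-1$. Unless stated otherwise, the constants $c,C>0$ and those hidden in
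$O(\cdot)$ depend only on $\gamma$ and $\nu$ from Assumption~\ref{a:regime}. They
never depend on $T$ or on the algorithm. In the definition of an estimator,
$x/0=0$.

\section{Main results}
\subsection{Probabilistic assumptions and the class of algorithms}
\begin{assumption}\label{a:data}
Model \eqref{model} holds with $\bSigma$ positive definite, $\sigma>0$, and
$\bm\varepsilon$ independent of $\bX$.
\end{assumption}
\begin{assumption}\label{a:alg}
We have $2\le T\le\min(n,p)$ and $\hb^1=\bm0$. Each $\hb^{t+1}$ is a Borel
function of $(\hb^i,\bff^i,\bv^i)_{i\le t}$ and of a seed $\omega$ independent of
the data.
\end{assumption}
\begin{assumption}\label{a:regime}
We have $p\le\gamma n$ and $1\le\sigma^2\le\var(y_1)\le\nu$.
\end{assumption}
The condition $\sigma^2\ge1$ only fixes units. As in \citet{BT}, the results are
uniform over pairs of a regression problem and an algorithm. An algorithm may
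therefore carry side information on $\bb^*$, such as a pretrained vector.

Replacing $(\bX,\bb^*,\hb^t)$ by
$(\bX\bSigma^{-1/2},\bSigma^{1/2}\bb^*,\bSigma^{1/2}\hb^t)$ preserves the
assumptions, the residuals and the risks. \emph{Except in
Remark~\ref{rem:unlabeled} and Theorem~\ref{thm:unknown}, we make this change of
variables and take $\bSigma=\bI_p$.}

\subsection{The orthogonalized trajectory}
Let $\bq_1,\dots,\bq_K$ be obtained from $\hb^2,\dots,\hb^T$ by Gram--Schmidt
orthonormalization. If an iterate brings no new direction, use in its place the
first canonical basis vector that does. Then $V_k=\spn(\bq_1,\dots,\bq_k)$
contains $\hb^1,\dots,\hb^{k+1}$. Set $\bq_0=\bm0$ and $V_0=\{\bm0\}$. The unknown
quantities are $\alpha_k=\ip{\bq_k}{\bb^*}$ for $k\ge1$ and, for $k\ge0$,
\[
\delta_k=\dist(\bb^*,V_k)^2,\qquad
\rho_k=\sigma^2+\delta_k=\min_{\bb\in V_k}r(\bb),\qquad
\eta_k=\delta_k/\rho_k .
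\]
These three sequences are non-increasing, and $\alpha_k^2=\rho_{k-1}-\rho_k$.

Let $\bu_0=\by$. For $k\ge1$, let $\bu_k$ be the component of $\bX\bq_k$
orthogonal to $\bu_0,\dots,\bu_{k-1}$. The observable quantities are
\begin{equation}\label{obs}
\bmm_k=\frac{\bX^\top\bu_k}{\|\bu_k\|^2}-\bq_k,\qquad
\hat\rho_k=\prod_{j=0}^k\frac{\|\bu_j\|^2}{n-j},\qquad
\hat\eta_k=1-\frac{\hat\sigma^2}{\hat\rho_k}.
\end{equation}
Here $\hat\sigma^2=(1+p/n)\hat\rho_0-\hat\rho_0^2\|\bmm_0\|^2$ is, up to lower
order terms, the noise estimator of \citet{Dicker}.

\subsection{An exact law for the determinant}
\begin{theorem}[Proof in Appendix~\ref{app:det}]\label{thm:det}
Under Assumptions~\ref{a:data} and~\ref{a:alg}, there are independent variables
$D_k\sim\chi^2_{n-k}$, $0\le k\le K$, such that almost surely
\[
\det(\bF^\top\bF)=\det(\bR)\prod_{k=0}^KD_k,
\qquad
\frac{\hat\rho_k}{\rho_k}=\prod_{j=0}^k\frac{D_j}{n-j}\quad(0\le k\le K).
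\]
\end{theorem}
These are the laws that would hold if the iterates had been fixed before seeing
the data. The second identity gives an exact confidence interval for the best risk
in $V_k$.

\begin{remark}\label{rem:unlabeled}
In the original coordinates, if $\bB=[\hb^2,\dots,\hb^T]$ has full rank, the proof
gives
\[
\hat\rho_K=\frac{\det(\bF^\top\bF)}{n(n-1)\cdots(n-K)\,\det(\bB^\top\bSigma\bB)} .
\]
If $\bX'$ consists of $N\ge K$ new unlabeled rows, then
$\det(\bB^\top\bX'^\top\bX'\bB)/\det(\bB^\top\bSigma\bB)$ is an independent product
of $\chi^2_N,\dots,\chi^2_{N-K+1}$ variables, by Bartlett's decomposition. So the
interval for $\rho_K$ remains exact with unlabeled data in place of $\bSigma$.
\end{remark}

\subsection{Unknown covariance}
The risk of an individual iterate is harder to estimate than the determinant.
\begin{theorem}[Proof in Appendix~\ref{app:det}]\label{thm:unknown}
Let $p=\lfloor\gamma n\rfloor$ and $T=2$. For every sequence of estimators
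$\tilde r=\tilde r(\bX,\by,\hb^2)$,
\[
\liminf_{n\to\infty}\ \sup\ \P\Big(|\tilde r-r_2|\ge\frac{\gamma}{1+\gamma}\Big)\ge\frac12 .
\]
The supremum is over $\bI_p\preceq\bSigma\preceq2\bI_p$, $\|\bb^*\|=1$,
$\sigma^2=2$, and algorithms that satisfy Assumption~\ref{a:alg} with
$\|\hb^2\|=1$.
\end{theorem}

\subsection{Estimation of the generalization error}
The vector $\bmm_k$ is a fresh noisy observation of $-\alpha_k/\rho_k$ times the
part of $\bb^*$ orthogonal to $V_k$ (Lemma~\ref{lem:cond}). We can read the sign
of $\alpha_k$ from it if we hold a \emph{probe}: a vector orthogonal to $V_{k-1}$
whose inner product with $\bb^*$ is known. The first probe is $\bmm_0$. Each
iteration removes a component of the probe, and we replenish it with a multiple of
$\bmm_k$.

\begin{definition}\label{def:probe}
Start from $\bw_0=\bmm_0$ and $\hat a_0=\hat\eta_0$. For $k=1,\dots,K$, put
$c_k=\ip{\bw_{k-1}}{\bq_k}$ and
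\begin{equation}\label{recursion}
\begin{gathered}
\hat\alpha_k=\frac{(\hat\rho_{k-1}-\hat\rho_k)c_k-\hat\rho_k\ip{\bmm_k}{\bw_{k-1}}}{\hat a_{k-1}},\\
\bw_k=\bw_{k-1}-c_k\bq_k-\lambda_k\bmm_k,\qquad
\hat a_k=\hat a_{k-1}-\hat\alpha_k(c_k-\lambda_k\hat\eta_k).
\end{gathered}
\end{equation}
The \emph{neutral rule} takes $\lambda_k=c_k/\hat\eta_k$. The \emph{matched rule}
takes $\lambda_k=\hat\alpha_k/\hat\rho_{k-1}$.
\end{definition}
The number $\hat a_k$ tracks $\ip{\bw_k}{\bb^*}$. The neutral rule keeps this
inner product nearly constant, but lets $\|\bw_k\|$ grow. The matched rule keeps
the norm bounded, but lets the inner product decay.

With $\bar\bb_k=\sum_{j=1}^k\hat\alpha_j\bq_j$, our estimator of $r(\bb)$ is
\[
\hat r^{(k)}(\bb)=\hat\rho_0-2\ip{\bar\bb_k}{\bb}+\|\bb\|^2 .
\]
Let $\cE_k^2=(\hat\rho_0-\rho_0)^2+\sum_{j=1}^k(\hat\alpha_j-\alpha_j)^2$. Since
$r(\bb)=\rho_0-2\ip{\bb^*}{\bb}+\|\bb\|^2$, every $\bb\in\R^p$ satisfies
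\begin{equation}\label{transfer}
|\hat r^{(k)}(\bb)-r(\bb)|\le\cE_k(1+2\|\bb\|)+2\sqrt{\delta_k}\,\dist(\bb,V_k).
\end{equation}
The last term vanishes on the span of the first $k+1$ iterates. For
$\epsilon\in(0,1/2]$, define
\[
\tau=\sqrt{\frac{T\log(T/\epsilon)}{n}},\qquad
\Lambda_j=\max\Big\{1,\frac{\sqrt\gamma}{\eta_j}\Big\},\qquad
M_k=\prod_{j=0}^k\Lambda_j\in[1,\infty].
\]

\begin{theorem}[Proof in Appendix~\ref{app:N}]\label{thm:N}
Let Assumptions~\ref{a:data}--\ref{a:regime} hold and use the neutral rule. With
probability at least $1-\epsilon$, for every $1\le k\le K$ such that
$T\tau M_{k-1}\le c$,
\[
\cE_k\le C\,T\tau M_{k-1}.
\]
\end{theorem}
For fixed $T$ the rate is $n^{-1/2}$ provided $\eta_{K-1}$ is bounded below. This
means that the span contains no consistent estimator of $\bb^*$, which is the usual
situation when $p\asymp n$. The condition can be checked from $\hat\eta_{K-1}$.

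The factor $M_{k-1}$ can be exponential in $k$. To say when it can be avoided,
define $\dr(s)$, for $s>0$, as the unique positive solution of
\begin{equation}\label{ridge}
\frac{\delta}{\sigma^2+\delta}=\gamma\Big(1-\frac\delta s\Big),
\end{equation}
and let $\dr(0)=0$. This function is continuous and increasing. It is the limiting
excess risk of optimally tuned ridge regression when $\|\bb^*\|^2=s$ and
$p/n\to\gamma$ \citep{DW}.

\begin{theorem}[Proof in Appendix~\ref{app:R}]\label{thm:R}
Let Assumptions~\ref{a:data}--\ref{a:regime} hold and use the matched rule. For
each $\Delta>0$ there are $c,C>0$, depending only on $(\gamma,\nu,\Delta)$, with
the following property. If $\tau\le c$, then with probability at least
$1-\epsilon$,
\[
\cE_k\le C\tau\quad\text{for every $1\le k\le K$ such that }
\delta_{k-1}\ge\dr(\|\bb^*\|^2)+\Delta .
\]
\end{theorem}

\subsection{Oracle inequalities for early stopping and aggregation}
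By \eqref{transfer}, a minimizer $\hat t$ of $t\mapsto\hat r^{(K)}(\hb^t)$
satisfies
\[
r_{\hat t}\le\min_{t\le T}r_t+2\cE_K\big(1+2\max_{t\le T}\|\hb^t\|\big).
\]
One can do better by combining the iterates. By Pythagoras' theorem,
\[
r(\bar\bb_K)\le\min_{\bb\in V_K}r(\bb)+\cE_K^2 .
\]
For fixed $T$ and $\eta_{K-1}$ bounded below, $\bar\bb_K$ is thus within
$O_P(1/n)$ of the best linear combination of the iterates.

\subsection{Minimax rates and the phase transition}
Fix $\gamma,s>0$, and let $p=\lfloor\gamma n\rfloor$ and $\sigma=1$. For
$\delta\ge0$, let $\fR_n(T,\delta)$ be the infimum of all $x>0$ for which some
trajectory estimator $\tilde r$ satisfies
\[
\P\Big(\delta_{T-2}\ge\delta\ \text{ and }\ |\tilde r-r_T|>x(1+\|\hb^T\|)\Big)\le\frac14
\]
for every $\bb^*$ with $\|\bb^*\|^2\le s$ and every algorithm in
Assumption~\ref{a:alg}. Accuracy is demanded only when the span $V_{T-2}$ of the
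earlier iterates has excess risk at least $\delta$. For $\delta=0$ this is no
restriction.

\begin{theorem}[Proof in Appendix~\ref{app:minimax}]\label{thm:minimax}
The following bounds hold for $n\ge n_0$ and $2\le T\le cn/\log n$. The constants
$c,C,n_0,T_0$ depend only on $(\gamma,s,\delta)$, and in {\rm(ii)} on $\Lambda'$.
\begin{enumerate}
\item[{\rm(i)}] If $\delta>\dr(s)$, then $\fR_n(T,\delta)\le C\sqrt{T\log T/n}$.
\item[{\rm(ii)}] If $0<\delta<\dr(s)$, then $\Lambda=\sqrt\gamma(1+1/\delta)$
exceeds one, and for each $\Lambda'\in(1,\Lambda)$,
\[
c\min\Big\{1,\frac{(\Lambda')^{T}}{\sqrt n}\Big\}\le\fR_n(T,\delta)
\le C\min\Big\{1,\frac{T^2\Lambda^{T}}{\sqrt n}\Big\}.
\]
The lower bound is asserted for $T\ge T_0$.
\item[{\rm(iii)}] $c\,n^{-1/(4T-2)}\le\fR_n(T,0)\le C\,n^{-1/(4T-2)}$.
\end{enumerate}
\end{theorem}
In case (ii), the number $\log n/(2\log\Lambda)$ is the threshold $T^*$ of
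\eqref{Tstar}. The minimax error tends to zero if $\limsup T/T^*<1$, and it stays
bounded away from zero if $\liminf T/T^*>1$. In case (iii), consistency is possible
exactly when $T=o(\log n)$, and the rate after one gradient is $n^{-1/6}$.

The lower bounds explain the role of ridge regression. Under a Gaussian prior, the
posterior of $\bb^*$ is symmetric about the ridge estimator. An algorithm that has
computed this estimator accurately can use side information to move toward $\bb^*$
or toward its mirror image, and the two moves cannot be told apart. Chebyshev
iteration reaches the required accuracy after about $T^*$ gradients. The algorithms
in this construction are affine with bounded Lipschitz constants
(Remark~\ref{rem:affine}), so the slow rates are not caused by irregular updates.

\section{Concrete examples}
\subsection{Discontinuous and adaptive updates}
Iterative hard thresholding, sign gradient descent and full-batch Adam satisfy
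Assumption~\ref{a:alg} as they stand. Backtracking line search does too, if trial
points are counted as iterates. For conjugate gradient, record the search
directions as $\hb^2,\hb^3,\dots$. For orthogonal matching pursuit, record the
selected canonical basis vectors. In both cases the fitted vectors lie in the spaces
$V_k$, and their gradients are linear combinations of recorded gradients, so
\eqref{transfer} applies. The recursion \eqref{recursion} is the same in all these
examples.

\subsection{Algorithms that converge}
For a convergent algorithm, a short initial segment gives the risk along the
entire trajectory.
\begin{corollary}
Let Assumptions~\ref{a:data}--\ref{a:regime} hold, with the algorithm continued
indefinitely. Fix $B>0$ and $\varrho,\eta\in(0,1)$, and put
\[
\Lambda=\max\{1,\sqrt\gamma/\eta\},\qquad
k=\Big\lceil\frac{\log n}{2\log(\Lambda/\varrho)}\Big\rceil,\qquad
a=\frac{\log(1/\varrho)}{2\log(\Lambda/\varrho)} .
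\]
For large $n$, the following holds for the neutral rule outside an event of
probability $1/n$. If $\eta_{k-1}\ge\eta$, $\sup_t\|\hb^t\|\le B$ and
$\sup_{t>k}\|\hb^t-\hb^{k+1}\|\le B\varrho^k$, then
\[
\sup_{t\ge1}|\hat r^{(k)}(\hb^t)-r_t|\le C(\gamma,\nu,B,\varrho,\eta)\,n^{-a}\log^2n .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:N} with $T=k+1$ and $\epsilon=1/n$, and then
\eqref{transfer}. We have $M_{k-1}\le\Lambda^k\le\Lambda n^{1/2-a}$ and
$\dist(\hb^t,V_k)\le B\varrho^k\le Bn^{-a}$.
\end{proof}

\section{Efficient computation}
Suppose that $\hb^2,\dots,\hb^T$ are linearly independent. Then
$-\ip{\hb^{k+1}}{\bq_k}\bu_k$ is the component of $\bff^{k+1}$ orthogonal to the
earlier residuals. So $\bu_k$ is a known combination of $\bff^1,\dots,\bff^{k+1}$,
and $\bX^\top\bu_k/n$ is the same combination of $\bv^1,\dots,\bv^{k+1}$. After the
change of variables, \eqref{obs} and \eqref{recursion} take $O((n+p)T^2)$
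operations on vectors that the algorithm has already computed. The matrix $\bX$ is
not accessed.

\section{Discussion}
To estimate the generalization error of a first-order method one must know
something beyond the trajectory. By \eqref{BT}, the Jacobians suffice. The present
results show that the design covariance suffices as well, over a horizon that
depends on whether the iterates have overtaken ridge regression.

Several points remain open. The bounds in Theorem~\ref{thm:minimax}(ii) agree in
their exponential rate only, and the critical case $\delta=\dr(s)$ is not settled.
The lower bounds use algorithms with side information, and longer horizons may be
possible for classes without it. The proofs use Gaussianity and full-batch
gradients of the square loss. We have not studied the estimators numerically.

\begin{thebibliography}{99}\small
\bibitem[Bartlett(1933)]{Bartlett} M.~S. Bartlett. On the theory of statistical
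regression. \emph{Proc. Roy. Soc. Edinburgh}, 53:260--283, 1933.
\bibitem[Bayati and Montanari(2011)]{BM} M.~Bayati and A.~Montanari. The dynamics
of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Trans. Inform. Theory}, 57:764--785, 2011.
\bibitem[Bellec and Tan(2024)]{BT} P.~C. Bellec and K.~Tan. Uncertainty
quantification for iterative algorithms in linear models with application to early
stopping. arXiv:2404.17856, 2024.
\bibitem[Bolthausen(2014)]{Bolthausen} E.~Bolthausen. An iterative construction of
solutions of the TAP equations for the Sherrington--Kirkpatrick model.
\emph{Comm. Math. Phys.}, 325:333--366, 2014.
\bibitem[Braverman et~al.(2020)]{BHSW} M.~Braverman, E.~Hazan, M.~Simchowitz and
B.~Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
\bibitem[Celentano et~al.(2020)]{CMW} M.~Celentano, A.~Montanari and Y.~Wu. The
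estimation error of general first order methods. In \emph{COLT}, 2020.
\bibitem[Davidson and Szarek(2001)]{DS} K.~R. Davidson and S.~J. Szarek. Local
operator theory, random matrices and Banach spaces. In \emph{Handbook of the
Geometry of Banach Spaces}, vol.~1, 317--366, 2001.
\bibitem[Dicker(2014)]{Dicker} L.~H. Dicker. Variance estimation in
high-dimensional linear models. \emph{Biometrika}, 101:269--284, 2014.
\bibitem[Dobriban and Wager(2018)]{DW} E.~Dobriban and S.~Wager. High-dimensional
asymptotics of prediction: ridge regression and classification. \emph{Ann.
Statist.}, 46:247--279, 2018.
\bibitem[Han and Xu(2024)]{HX} Q.~Han and X.~Xu. Gradient descent inference in
empirical risk minimization. arXiv:2412.09498, 2024.
\bibitem[Li and Wei(2024)]{LW} G.~Li and Y.~Wei. A non-asymptotic distributional
theory of approximate message passing for sparse and robust regression.
arXiv:2401.03923, 2024.
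\bibitem[Lovig(2026)]{Lovig} M.~Lovig. Decoupled descent: exact test error
tracking via approximate message passing. arXiv:2604.27883, 2026.
\bibitem[Luo and Barber(2024)]{LB} Y.~Luo and R.~F. Barber. The limits of
assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.
\bibitem[Luo et~al.(2023)]{LRB} Y.~Luo, Z.~Ren and R.~F. Barber. Iterative
approximate cross-validation. In \emph{ICML}, 2023.
\bibitem[Marchenko and Pastur(1967)]{MP} V.~A. Marchenko and L.~A. Pastur.
Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR
Sb.}, 1:457--483, 1967.
\bibitem[Patil et~al.(2024)]{PWT} P.~Patil, Y.~Wu and R.~J. Tibshirani. Failures
and successes of cross-validation for early-stopped gradient descent.
arXiv:2402.16793, 2024.
\bibitem[Ramani et~al.(2008)]{RBU} S.~Ramani, T.~Blu and M.~Unser. Monte-Carlo
SURE: a black-box optimization of regularization parameters for general denoising
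algorithms. \emph{IEEE Trans. Image Process.}, 17:1540--1554, 2008.
\bibitem[Reeves(2025)]{Reeves} G.~Reeves. Dimension-free bounds for generalized
first-order methods via Gaussian coupling. arXiv:2508.10782, 2025.
\bibitem[Tan and Bellec(2024)]{TB24} K.~Tan and P.~C. Bellec. Estimating
generalization performance along the trajectory of proximal SGD in robust
regression. In \emph{NeurIPS}, 2024.
\bibitem[Tan and Bellec(2026)]{TB26} K.~Tan and P.~C. Bellec. Generalization error
estimation for primal--dual algorithms in non-smooth regression.
arXiv:2608.13870, 2026.
\bibitem[Wainwright(2025)]{Wainwright} M.~J. Wainwright. Wild refitting for black
box prediction. arXiv:2506.21460, 2025.
\end{thebibliography}

\appendix
\section{Gaussian conditioning}
Let $\bP_k$ be the orthogonal projector onto $V_k^\perp$, and put
\[
\bbeta_k=\bP_k\bb^*,\qquad \bGamma_k=\bP_k-\bbeta_k\bbeta_k^\top/\rho_k,\qquad
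\ell_k=\|\bu_k\| .
\]
Note that $\bm0\preceq\bGamma_k\preceq\bP_k$. Let $\cG_k$ be the $\sigma$-field
generated by $\omega$ and $(\bu_j,\bmm_j)_{j\le k}$, so that $\cG_{-1}$ is generated
by $\omega$ alone. We use the conventions $\rho_{-1}=1$ and $\alpha_0=-1$.

\begin{lemma}\label{lem:cond}
Let Assumptions~\ref{a:data} and~\ref{a:alg} hold. For $0\le k\le K$, the vector
$\bq_k$ is $\cG_{k-1}$-measurable, and
\begin{equation}\label{cond}
\ell_k^2=\frac{\rho_k}{\rho_{k-1}}D_k,\qquad
\bmm_k=-\frac{\alpha_k}{\rho_k}\bbeta_k+\frac{\bz_k}{\ell_k}.
\end{equation}
Given $\cG_{k-1}$, the variables $D_k\sim\chi^2_{n-k}$ and
$\bz_k\sim\N(\bm0,\bGamma_k)$ are independent.
\end{lemma}
\begin{proof}
Let $\bPi_k$ be the projector onto $\spn(\bu_0,\dots,\bu_k)^\perp$, with
$\bPi_{-1}=\bI_n$. Let $\bG$ denote an independent $n\times p$ standard Gaussian
matrix. We prove the lemma by induction, together with the claim that, given
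$\cG_k$, the matrix $\bPi_k\bX$ has the law of $\bPi_k\bG\bGamma_k^{1/2}$.

By \eqref{obs}, the matrix
$(\bI_n-\bPi_{k-1})\bX=\sum_{j<k}\bu_j(\bq_j+\bmm_j)^\top$ is
$\cG_{k-1}$-measurable. For $\bb\in V_{k-1}$, both $\bX\bb$ and $\by-\bX\bb$ lie in
the kernel of $\bPi_{k-1}$. Hence this matrix and $\by$ determine the residual and
the gradient at $\bb$. By Assumption~\ref{a:alg}, $\hb^{k+1}$ and $\bq_k$ are
$\cG_{k-1}$-measurable.

Condition on $\cG_{k-1}$ and let $\bW=\bPi_{k-1}\bX$. We claim that
\begin{equation}\label{regress}
\bW=\bu_k\Big(\bq_k-\frac{\alpha_k}{\rho_k}\bbeta_k\Big)^\top+\bW',\qquad
\bu_k\sim\N\Big(\bm0,\frac{\rho_k}{\rho_{k-1}}\bPi_{k-1}\Big),
\end{equation}
where $\bW'$ is independent of $\bu_k$ and has the law of
$\bPi_{k-1}\bG\bGamma_k^{1/2}$. For $k=0$, this is the regression of the rows of
$\bX$ on the responses. For $k\ge1$, it is the regression of $\bW$ on
$\bu_k=\bW\bq_k$. Indeed, $\bbeta_{k-1}=\bbeta_k+\alpha_k\bq_k$ and
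$\rho_{k-1}=\rho_k+\alpha_k^2$ give
\[
\bGamma_{k-1}=\bGamma_k+\frac{\rho_k}{\rho_{k-1}}
\Big(\bq_k-\frac{\alpha_k}{\rho_k}\bbeta_k\Big)
\Big(\bq_k-\frac{\alpha_k}{\rho_k}\bbeta_k\Big)^\top,
\qquad \bGamma_k\bq_k=\bm0 .
\]
Since $\bPi_{k-1}$ has rank $n-k$ and $\bX^\top\bu_k=\bW^\top\bu_k$, equation
\eqref{regress} gives \eqref{cond} with $\bz_k=\bW'^\top\bu_k/\ell_k$. Given
$\bu_k$ as well, $\bz_k$ and $\bPi_k\bX=\bPi_k\bW'$ are uncorrelated and jointly
Gaussian, with laws $\N(\bm0,\bGamma_k)$ and that of $\bPi_k\bG\bGamma_k^{1/2}$.
This completes the induction.
\end{proof}
In particular $\bz_k$ and $\bmm_k$ are orthogonal to $V_k$. It follows that, under
either rule, $\bw_k$ is $\cG_k$-measurable and orthogonal to $V_k$, and
$\bw_k=\bP_k\bw_{k-1}-\lambda_k\bmm_k$.

\section{Proofs of Theorems~\ref{thm:det} and~\ref{thm:unknown}}\label{app:det}
\begin{proof}[Proof of Theorem~\ref{thm:det}]
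Each $D_k$ is $\cG_k$-measurable and independent of $\cG_{k-1}$, so the $D_k$ are
independent. Multiplying the identities \eqref{cond} gives
$\prod_{j\le k}\ell_j^2=\rho_k\prod_{j\le k}D_j$, which is the second claim.

Write $\bF=[\by,\bX\bq_1,\dots,\bX\bq_K]\,\bm U$, where column $t$ of $\bm U$ is
$(1,-\ip{\hb^t}{\bq_1},\dots,-\ip{\hb^t}{\bq_K})^\top$. Gram--Schmidt gives
$\det(\bF^\top\bF)=(\det\bm U)^2\prod_k\ell_k^2$. With
$\bm\alpha=(\alpha_1,\dots,\alpha_K)^\top$,
\[
\bR=\bm U^\top\begin{pmatrix}\rho_0&\bm\alpha^\top\\ \bm\alpha&\bI_K\end{pmatrix}\bm U,
\qquad
\det\bR=(\det\bm U)^2(\rho_0-\|\bm\alpha\|^2)=(\det\bm U)^2\rho_K .
\]
The first claim follows. Remark~\ref{rem:unlabeled} follows from
$(\det\bm U)^2=\det(\bB^\top\bB)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Draw $\btheta$ uniformly on the unit sphere. Let $y_i\sim\N(0,4)$, and given $y_i$
let the $i$-th row of $\bX$ be $\N(y_i\btheta/2,\bI_p)$. This is model
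\eqref{model} with $\bSigma=\bI_p+\btheta\btheta^\top$, $\bb^*=\btheta$ and
$\sigma^2=2$. The posterior density of $\btheta$ is proportional to
$\exp(n\ip{\btheta}{\bv^1}/2)$. It is invariant under the reflection
$\bm O=2\bv^1(\bv^1)^\top/\|\bv^1\|^2-\bI_p$. Therefore the algorithms
$\hb^2=\btheta$ and $\hb^2=\bm O\btheta$ give the same law of $(\bX,\by,\hb^2)$.

Let $x=\gamma/(1+\gamma)$. The first algorithm has $r_2=2$. Given $(\btheta,\by)$,
the vector $\bv^1$ is proportional to a $\N(\btheta,4\bI_p/\|\by\|^2)$ vector. So
the second algorithm has
\[
r_2\ge2+\|\bm O\btheta-\btheta\|^2
=2+4\Big(1-\frac{\ip{\btheta}{\bv^1}^2}{\|\bv^1\|^2}\Big)=2+4x+o_P(1).
\]
Averaged over $\btheta$, the two failure probabilities are at least
$\P(\tilde r\ge2+x)$ and $\P(\tilde r<2+x)-o(1)$. Their sum is at least $1-o(1)$.
\end{proof}

\section{Useful intermediate results}
Let $L=\log(T/\epsilon)\ge1$, $\tau_0=\sqrt{L/n}=\tau/\sqrt T$,
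$\pi_k=\hat\rho_k/\rho_k$ and $\bZ=[\bz_0,\dots,\bz_K]$. We use throughout that
$1\le\rho_k\le\nu$ and $\sum_{k\ge1}\alpha_k^2\le\nu$.

\begin{lemma}\label{lem:event}
Let Assumptions~\ref{a:data}--\ref{a:regime} hold, fix either rule, and let
$\tau\le c$. With probability at least $1-\epsilon$, for all $0\le k\le K$ (with
$\bw_{-1}=\bm0$),
\begin{gather}
\Big|\frac{D_k}{n-k}-1\Big|\le C\tau_0,\qquad |\pi_k-1|\le C\tau,\qquad
\ell_k^2=n\frac{\rho_k}{\rho_{k-1}}(1+O(\tau)),\label{E1}\\
|\ip{\bz_k}{\bb^*}|\le C\tau_0\ell_k,\qquad
|\ip{\bz_k}{\bw_{k-1}}|\le C\tau_0\ell_k\|\bw_{k-1}\|,\label{E2}\\
\|\bZ\|_{\rm op}\le\sqrt n(\sqrt\gamma+C\tau),\qquad
|\hat\eta_k-\eta_k|\le C\tau.\label{E3}
\end{gather}
\end{lemma}
\begin{proof}
We take a union over $O(T)$ events. Each fails with probability at most
$2e^{-C'L}$, where $C'$ can be made large by increasing $C$.

The first bound in \eqref{E1} is the chi-square tail bound. The third follows from
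it and $k/n\le\tau$. For the second, Taylor expansion of $\log\Gamma$ gives, for
$|\theta|\le d/4$,
\[
\E(\chi_d^2/d)^\theta=(2/d)^\theta\,\frac{\Gamma(d/2+\theta)}{\Gamma(d/2)}
\le\exp\{C(\theta^2+|\theta|)/d\}.
\]
By Theorem~\ref{thm:det}, $\E\pi_k^{\theta}\le e^{CL}$ for $\theta=\pm L/\tau$.
Markov's inequality then gives $|\log\pi_k|\le C\tau$.

The bounds \eqref{E2} are Gaussian tail bounds given $\cG_{k-1}$, combined with
$\ell_k\ge c\sqrt n$.

For the operator norm, let $\bz_k'=\bz_k+(\bI_p-\bGamma_k)^{1/2}\bm\zeta_k$, where
the $\bm\zeta_k$ are new independent standard Gaussian vectors. Given $\cG_{k-1}$
and $(\bm\zeta_j)_{j<k}$, the vector $\bz_k'$ is standard Gaussian. So
$\bZ'=[\bz_0',\dots,\bz'_K]$ has independent $\N(0,1)$ entries, and
$\bZ=\E[\bZ'\mid\cG_K]$. We have $\E\|\bZ'\|_{\rm op}\le\sqrt p+\sqrt T$
\citep[Theorem II.13]{DS}. Jensen's inequality and Gaussian concentration give, for
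$\theta>0$,
\[
\E e^{\theta\|\bZ\|_{\rm op}}\le\E e^{\theta\|\bZ'\|_{\rm op}}
\le e^{\theta(\sqrt p+\sqrt T)+\theta^2/2}.
\]
This yields the first bound in \eqref{E3}.

Finally, by \eqref{cond} and $\ell_0^2=n\hat\rho_0$,
\[
\hat\rho_0^2\|\bmm_0\|^2=\pi_0^2\delta_0
+2\hat\rho_0\pi_0\ip{\bz_0}{\bb^*}/\ell_0+\hat\rho_0\|\bz_0\|^2/n .
\]
As $\Tr\bGamma_0=p-\eta_0$, Bernstein's inequality gives
$|\|\bz_0\|^2-p|\le Cn\tau_0$. Hence $\hat\sigma^2=\sigma^2+O(\tau)$, and
$\eta_k=1-\sigma^2/\rho_k$ gives the last bound.
\end{proof}

Let $a_k=\ip{\bw_k}{\bb^*}=\ip{\bw_k}{\bbeta_k}$, and let $N_k$ be the numerator of
$\hat\alpha_k$ in \eqref{recursion}.
\begin{lemma}\label{lem:step}
On the event of Lemma~\ref{lem:event}, we have $\cE_0\le C\tau$ and, for
$1\le k\le K$,
\begin{align}
|N_k-\alpha_ka_{k-1}|&\le C\tau|\alpha_ka_{k-1}|+C\tau_0\|\bw_{k-1}\|,\label{B1}\\
|a_k-a_{k-1}+\alpha_k(c_k-\lambda_k\eta_k)|&\le C\tau_0|\lambda_k|.\label{B2}
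\end{align}
\end{lemma}
\begin{proof}
The bound on $\cE_0$ is in \eqref{E1}. Use \eqref{cond},
$\ip{\bbeta_k}{\bw_{k-1}}=a_{k-1}-\alpha_kc_k$ and
$\hat\rho_k+\pi_k\alpha_k^2=\pi_k\rho_{k-1}$ to obtain
\[
N_k=\pi_k\alpha_ka_{k-1}+c_k\rho_{k-1}(\pi_{k-1}-\pi_k)
-\hat\rho_k\ip{\bz_k}{\bw_{k-1}}/\ell_k .
\]
Since $\pi_k/\pi_{k-1}=D_k/(n-k)$ and $|c_k|\le\|\bw_{k-1}\|$, this gives
\eqref{B1}. For \eqref{B2}, take the inner product of the recursion for $\bw_k$
with $\bb^*$, and use
$\ip{\bmm_k}{\bb^*}=-\alpha_k\eta_k+\ip{\bz_k}{\bb^*}/\ell_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:N}}\label{app:N}
The statement is empty unless $\tau\le c$, so we may work on the event of
Lemma~\ref{lem:event}. Fix $k$ with $T\tau M\le c$, where $M=M_{k-1}$. The
constants $C$ below do not increase when $c$ is decreased.

For $j<k$ we have $1/\eta_j\le C\Lambda_j\le CM$. By \eqref{E3},
\begin{equation}\label{relative}
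|\hat\eta_j/\eta_j-1|\le C\tau M\le1/2 .
\end{equation}
The neutral rule therefore gives $\hat a_j=\hat\eta_0$ for $j<k$. Dividing all of
$\bw_j,a_j,\hat a_j,c_j,\lambda_j,N_j$ by $\hat\eta_0$ leaves $\hat\alpha_j$,
\eqref{E2}, \eqref{B1} and \eqref{B2} unchanged. After this normalization,
$\hat\alpha_j=N_j$ for $j\le k$. We show by induction that, for $j<k$,
\begin{equation}\label{induct}
|a_j-1|\le CT\tau M_j\le1,\qquad \|\bw_j\|^2\le C(j+1)M_j^2 .
\end{equation}
For $j=0$ we have $\bw_0=\bmm_0/\hat\eta_0$, $\|\bmm_0\|\le C$ and
$\ip{\bmm_0}{\bb^*}=\eta_0+O(\tau_0)$, which gives \eqref{induct}.

\emph{The norm.} Let $1\le j<k$ and
$\tilde\bw_j=\bP_j\bw_{j-1}-\lambda_j\bz_j/\ell_j$. By \eqref{cond},
$\bw_j-\tilde\bw_j$ is a multiple of $\bbeta_j$. Splitting $\bw_j$ along $\bbeta_j$
and its orthogonal complement gives
\[
\|\bw_j\|^2\le a_j^2/\delta_j+\|\tilde\bw_j\|^2 .
\]
By Lemma~\ref{lem:event}, \eqref{relative} and $c_j^2\le\|\bw_{j-1}\|^2$,
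\begin{align*}
\|\tilde\bw_j\|^2
&=\|\bw_{j-1}\|^2-c_j^2-\frac{2c_j\ip{\bz_j}{\bw_{j-1}}}{\hat\eta_j\ell_j}
+\frac{c_j^2\|\bz_j\|^2}{\hat\eta_j^2\ell_j^2}\\
&\le(1+C\tau M)\|\bw_{j-1}\|^2-c_j^2
+(1+C\tau M)\frac{\gamma}{\eta_j^2}\frac{\rho_{j-1}}{\rho_j}c_j^2\\
&\le\Big(1+\frac1T\Big)\Lambda_j^2\frac{\rho_{j-1}}{\rho_j}\|\bw_{j-1}\|^2 .
\end{align*}
Also $1/\delta_j\le1/\eta_j\le CM_j^2$. So whenever $|a_j|\le2$,
\[
\frac{\|\bw_j\|^2}{M_j^2}\le\Big(1+\frac1T\Big)\frac{\rho_{j-1}}{\rho_j}\,
\frac{\|\bw_{j-1}\|^2}{M_{j-1}^2}+C .
\]
Any product of consecutive multipliers is at most $e\nu$. Hence the second bound of
\eqref{induct} holds at $j$, with a fixed constant, as soon as $|a_i|\le2$ for all
$i\le j$.

\emph{The inner product.} Suppose that the norm bound holds up to $j-1$. For
$1\le i\le j$, insert $\lambda_i=c_i/\hat\eta_i$ into \eqref{B2}:
\[
|a_i-a_{i-1}|\le\frac{|c_i|}{\hat\eta_i}
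\big(|\alpha_i|\,|\hat\eta_i-\eta_i|+C\tau_0\big)
\le C\sqrt T\,M_i\,(\tau|\alpha_i|+\tau_0).
\]
Sum over $i$, using $\sum_{i\ge1}|\alpha_i|\le\sqrt{\nu T}$ and
$\sqrt T\tau_0=\tau$. This gives $|a_j-1|\le CT\tau M_j$, which is at most $1$ for
small $c$. The induction is complete.

Finally, \eqref{B1} and \eqref{induct} give, for $1\le j\le k$,
\[
|\hat\alpha_j-\alpha_j|\le CT\tau M|\alpha_j|+C\tau M .
\]
Summing the squares yields $\cE_k\le CT\tau M$.\qed

\section{Proof of Theorem~\ref{thm:R}}\label{app:R}
Work on the event of Lemma~\ref{lem:event}, and fix $k$ with
$\delta_{k-1}\ge\dr(\delta_0)+\Delta$. Let $0\le j<k$, put $e_j=\cE_j+\tau$, and
suppose that $e_j\le1$.

\emph{Step 1: the probe is bounded.} The matched rule and \eqref{E1} give
$\sum_{i=1}^j(\lambda_i-\alpha_i/\rho_{i-1})^2\le Ce_j^2$. In particular
$\sum_{i=1}^j\lambda_i^2\le C$. Since
$\alpha_i^2/(\rho_{i-1}\rho_i)=1/\rho_i-1/\rho_{i-1}$, the Cauchy--Schwarz
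inequality gives
\begin{equation}\label{telescope}
\frac1{\rho_0}+\sum_{i=1}^j\frac{\lambda_i\alpha_i}{\rho_i}=\frac1{\rho_j}+O(e_j),
\qquad
\frac1{\rho_0}+\sum_{i=1}^j\lambda_i^2\frac{\rho_{i-1}}{\rho_i}=\frac1{\rho_j}+O(e_j).
\end{equation}
Let $\bar\bw=\bmm_0-\sum_{i=1}^j\lambda_i\bmm_i$. By \eqref{cond},
\[
\bar\bw=\frac{\bbeta_0}{\rho_0}+\sum_{i=1}^j\frac{\lambda_i\alpha_i}{\rho_i}\bbeta_i+\bar\bz,
\qquad
\bar\bz=\frac{\bz_0}{\ell_0}-\sum_{i=1}^j\frac{\lambda_i\bz_i}{\ell_i}.
\]
The bound on $\|\bZ\|_{\rm op}$ with \eqref{E1} and \eqref{telescope}, and then
\eqref{E2}, give
\begin{equation}\label{zbar}
\|\bar\bz\|\le\sqrt{\gamma/\rho_j}+Ce_j,\qquad |\ip{\bar\bz}{\bb^*}|\le C\tau .
\end{equation}
It follows that $\|\bar\bw\|\le C$. As $\bmm_l\perp\bq_i$ for $l\ge i$, we have
$\bw_j=\bP_j\bar\bw$ and $c_i=\ip{\bar\bw}{\bq_i}$ for $i\le j$. Therefore
$\|\bw_j\|^2+\sum_{i=1}^jc_i^2=\|\bar\bw\|^2\le C$.

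\emph{Step 2: the probe stays correlated with $\bb^*$.} For $i\le j$ we have
$\ip{\bbeta_i}{\bbeta_j}=\delta_j$. So \eqref{telescope} gives
$a_j=\ip{\bar\bw}{\bbeta_j}=\eta_j+\ip{\bar\bz}{\bbeta_j}+O(e_j)$. The vector
$\bbeta_j-(\delta_j/\delta_0)\bb^*$ has squared norm
$\delta_j(1-\delta_j/\delta_0)$. By \eqref{zbar} and $\sqrt{xy}\le(x+y)/2$,
\[
a_j\ge\eta_j-\sqrt{\eta_j\,\gamma(1-\delta_j/\delta_0)}-Ce_j
\ge\tfrac12\big\{\eta_j-\gamma(1-\delta_j/\delta_0)\big\}-Ce_j .
\]
As a function of $\delta_j$, the expression in braces vanishes at $\dr(\delta_0)$
by \eqref{ridge}, and its slope is at least $\gamma/\nu$. Hence
$a_j\ge\gamma\Delta/(2\nu)-Ce_j$.

\emph{Step 3: the correlation is tracked.} Compare \eqref{B2} with the recursion
for $\hat a_j$. By Step~1 and the Cauchy--Schwarz inequality,
\[
|a_j-\hat a_j|\le C\tau+\sum_{i=1}^j\Big(|\hat\alpha_i-\alpha_i|\,|c_i-\lambda_i\hat\eta_i|
+|\alpha_i\lambda_i|\,|\hat\eta_i-\eta_i|+C\tau_0|\lambda_i|\Big)\le Ce_j .
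\]

\emph{Step 4: induction.} From now on, constants may depend on $\Delta$. By
Steps~2 and~3 there is $c_*\in(0,1]$ such that $e_j\le c_*$ implies
$\hat a_j\ge\gamma\Delta/(4\nu)$. In that case \eqref{B1} gives
$|\hat\alpha_{j+1}-\alpha_{j+1}|\le C(|\alpha_{j+1}|e_j+\tau_0)$, and so
\[
\cE_{j+1}^2\le(1+C\alpha_{j+1}^2)\cE_j^2+C\tau^2(\alpha_{j+1}^2+1/T).
\]
We have $\prod_{i\ge1}(1+C\alpha_i^2)\le e^{C\nu}$. Thus $e_0,\dots,e_j\le c_*$
implies $e_{j+1}\le C_*\tau$, for a constant $C_*$ that does not depend on $j$ and
also satisfies $e_0\le C_*\tau$. If $\tau\le c_*/C_*$, the induction runs up to
$j=k-1$, and $\cE_k\le C_*\tau$.\qed

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\subsection{Upper bounds}
Take $\nu=1+s$ and $\epsilon=1/4$. The estimator $\|\hb^T\|^2$ shows that
$\fR_n(T,\delta)\le C$ in all cases.

Part (i) follows from Theorem~\ref{thm:R}, \eqref{transfer} and the monotonicity
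of $\dr$.

In part (ii), \eqref{ridge} gives
$\delta/(1+\delta)<\min(1,\gamma)\le\sqrt\gamma$, so $\Lambda>1$. When
$\delta_{K-1}\ge\delta$ we have $M_{K-1}\le\Lambda^K$, and always
$T\tau\le CT^2/\sqrt n$. Use Theorem~\ref{thm:N} if $T\tau\Lambda^K\le c$, and the
trivial bound otherwise.

For part (iii), let $x=(L/n)^{1/(4K+2)}$. Since $L=\log(4T)$, we have
$x\le Cn^{-1/(4T-2)}$. By the trivial bound we may assume that $x$ is below a small
constant. Then $\tau=\sqrt Tx^{2K+1}\le2x^3$. Put $\bar\eta=3\sqrt\gamma\,x^2$. Let
$\hat k$ be the first $k<K$ with $\hat\eta_k<2\bar\eta$, and let $\hat k=K$ if
there is none. We use $\hat r^{(\hat k)}(\hb^T)$ with the neutral rule.

Work on the event of Lemma~\ref{lem:event}, where the conclusion of
Theorem~\ref{thm:N} holds and $|\hat\eta_k-\eta_k|\le\bar\eta$ for all $k$. Then
$\eta_j\ge\bar\eta$ for $j<\hat k$. If $\hat k\ge1$, it follows that
\[
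T\tau M_{\hat k-1}\le T^{3/2}x^{2K+1}(3x^2)^{-K}=(K+1)^{3/2}3^{-K}x\le x .
\]
So $\cE_{\hat k}\le Cx$, and this also holds if $\hat k=0$. Moreover, either
$\hb^T\in V_{\hat k}$ or $\delta_{\hat k}\le3\nu\bar\eta\le Cx^2$. Now
\eqref{transfer} gives the upper bound.

\subsection{Two algorithms that cannot be told apart}
Let $s_0\in(0,s)$ and draw $\bb^*\sim\N(\bm0,s_0\bI_p/p)$. Put
$\bS=\bX^\top\bX/n$ and $\mu=p/(ns_0)$. Given $(\bX,\by)$, we have
$\bb^*=\bb_\mu+\bd$, where
\[
\bb_\mu=(\bS+\mu\bI_p)^{-1}\bv^1,\qquad \bd\sim\N(\bm0,\bOmega),\qquad
\bOmega=n^{-1}(\bS+\mu\bI_p)^{-1}\preceq s_0\bI_p/p .
\]
Let $x_\pm=\max\{0,|1\pm\sqrt{p/n}|\pm n^{-1/4}\}^2$. By
\citet[Theorem II.13]{DS}, the nonzero eigenvalues of $\bS$ lie in $[x_-,x_+]$ with
probability at least $1-2e^{-\sqrt n/2}$. Define $\kappa\in(0,1)$ by
\begin{equation}\label{kappa}
\kappa+\frac1\kappa=\frac{2(x_++x_-+2\mu)}{x_+-x_-}.
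\end{equation}
Then $\kappa\le x_+/(2\mu)\le C_0s_0$, where $C_0$ depends only on $\gamma$.

Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K$, and let
$x_1,\dots,x_K$ be the zeros of $x\mapsto\mathsf T_K((x_++x_--2x)/(x_+-x_-))$.
Starting from $\tilde\bb^1=\bm0$, run gradient descent on the ridge objective:
\[
\tilde\bb^{t+1}=\frac{x_t\tilde\bb^t+n^{-1}\bX^\top(\by-\bX\tilde\bb^t)}{x_t+\mu},
\qquad 1\le t\le K .
\]
For $h>0$ and a seed $\bxi\sim\N(\bm0,\bI_p/p)$, define two algorithms by
\begin{equation}\label{hard}
\hb^t=\tilde\bb^t\quad(t<T),\qquad \hb^T=\bxi\pm h(\bb^*-\tilde\bb^T).
\end{equation}
For each value of $\bb^*$, both satisfy Assumption~\ref{a:alg}. Write $\P_\pm$ for
the two joint laws, including the prior. Let $\bar r=1+s_0+\|\hb^T\|^2$, which is
observable.

\begin{proposition}\label{prop:two}
There are $c_*,c,n_0$, depending only on $(\gamma,s)$, with the following
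property. Let $n\ge n_0$ and suppose that
\begin{equation}\label{conditions}
hs_0\kappa^K\sqrt n\le c_*,\qquad s_0\kappa^K\le c_*,\qquad
h\sqrt{ns_0}\ge1/c_*,\qquad h^2s_0\le1 .
\end{equation}
If also $\P_\pm(\|\bb^*\|^2>s\text{ or }\delta_{K-1}<\delta)\le0.05$, then
$\fR_n(T,\delta)\ge chs_0$.
\end{proposition}
\begin{proof}
We have $\|\bb_\mu\|\le\|\bv^1\|/\mu$ and $\E\|\bv^1\|^2\le C$. So there is an
event $E$, determined by $(\bX,\by)$ and of probability at least $0.98$, on which
the nonzero eigenvalues of $\bS$ lie in $[x_-,x_+]$ and
\[
\|\bb_\mu\|\le C_1s_0,\qquad \Tr\bOmega\ge\frac{p}{n(x_++\mu)}\ge c's_0 .
\]
Let $\be=\bb_\mu-\tilde\bb^T$. The recursion gives $\be=Q(\bS)\bb_\mu$, where
$Q(x)=\prod_t(x_t-x)/(x_t+\mu)$. This is the rescaled Chebyshev polynomial with
$Q(-\mu)=1$. On $[x_-,x_+]$ it is bounded by
$1/\mathsf T_K((\kappa+\kappa^{-1})/2)\le2\kappa^K$. Since $\bb_\mu$ lies in the
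range of $\bS$, we get $\|\be\|\le2C_1s_0\kappa^K$ on $E$.

\emph{The observations are close in law.} The first $K$ iterates are the same
functions of $(\bX,\by)$ under both laws. Given $(\bX,\by)$,
\[
\hb^T\sim\N(\pm h\be,\ \bI_p/p+h^2\bOmega).
\]
By Pinsker's inequality, these two Gaussian laws are within $h\sqrt p\|\be\|$ in
total variation. For small $c_*$, the two laws of $(\bX,\by,\hb^1,\dots,\hb^T)$ are
therefore within $0.05$.

\emph{The risks are separated.} Under $\P_\pm$,
\begin{equation}\label{gap}
r_T-\bar r=(\|\bb^*\|^2-s_0)-2\ip{\bxi}{\bb^*}\mp2h\ip{\bd+\be}{\bb_\mu+\bd}.
\end{equation}
Given $(\bX,\by)\in E$, the last inner product has mean
$\Tr\bOmega+\ip{\be}{\bb_\mu}\ge3c's_0/4$, by the second condition in
\eqref{conditions}. Its variance is
$2\Tr\bOmega^2+(\bb_\mu+\be)^\top\bOmega(\bb_\mu+\be)\le Cs_0^2/n$. So it exceeds
$c's_0/2$ with conditional probability at least $1-C/n$.

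The first two terms of \eqref{gap} have second moments at most $Cs_0/n$. By the
third condition, their sum is at most $c'hs_0/2$ in absolute value with probability
at least $0.99$. By the fourth condition,
$\|\hb^T\|\le\|\bxi\|+h\|\bd\|+h\|\be\|\le C$ on $E$, outside an event of
probability $C/n$. Altogether, with $\P_\pm$-probability at least $0.9$,
\[
\mp(r_T-\bar r)\ge chs_0(1+\|\hb^T\|).
\]

\emph{Conclusion.} Suppose that $\tilde r$ meets the definition of
$\fR_n(T,\delta)$ with some $x<chs_0$. Averaging over the prior, each of
$\P_+(\tilde r\ge\bar r)$ and $\P_-(\tilde r<\bar r)$ is at most
$0.25+0.1+0.05=0.4$. By the total variation bound their sum is at least $0.95$, a
contradiction.
\end{proof}

\begin{remark}\label{rem:affine}
For fixed $(\bb^*,\bxi)$, each update in \eqref{hard} is affine in
$(\hb^t,\bv^t)$. Its Lipschitz constant is at most $\max(1,h)(x_++1)/\mu$, which is
at most $C(\gamma,s)$ when $h^2s_0\le1$.
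\end{remark}

\subsection{Lower bounds}
\emph{Part {\rm(iii)}.} Take $s_0=\theta n^{-1/(2K+1)}$ and $h=s_0^{-1/2}$, where
$\theta\le\min(s/2,1/C_0)$ is a small constant. Then
\[
hs_0\kappa^K\sqrt n\le\sqrt{ns_0}\,(C_0s_0)^K=\sqrt\theta\,(C_0\theta)^K\le\sqrt\theta,
\qquad s_0\kappa^K\le\theta,\qquad h\sqrt{ns_0}=\sqrt n .
\]
So \eqref{conditions} holds for large $n$, uniformly in $K$. Also
$\P_\pm(\|\bb^*\|^2>s)\le C/n$. Proposition~\ref{prop:two} gives
$\fR_n(T,0)\ge c\sqrt{s_0}=c\sqrt\theta\,n^{-1/(4T-2)}$.

\emph{Part {\rm(ii)}.} Fix $s_0<s$ such that $\delta_*=\dr(s_0)$ exceeds $\delta$
and $\eta_*=\delta_*/(1+\delta_*)$ satisfies $\sqrt\gamma/\eta_*>\Lambda'$. This is
possible by the continuity of $\dr$. By \eqref{ridge},
\[
\frac{\gamma}{s_0}=\frac{\gamma-\eta_*}{\delta_*}=\frac\gamma{\eta_*}+\eta_*-1-\gamma .
\]
The right side of \eqref{kappa} tends to $(1+\gamma+\gamma/s_0)/\sqrt\gamma$, which
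therefore equals $\sqrt\gamma/\eta_*+\eta_*/\sqrt\gamma$. Hence
$\kappa\to\eta_*/\sqrt\gamma$, and $\kappa\le1/\Lambda'$ for large $n$.

Take $h=\theta\min\{1,(\Lambda')^K/\sqrt n\}$. The first and fourth conditions in
\eqref{conditions} hold for a small constant $\theta$. The other two then hold for
$T\ge T_0$ and large $n$.

Clearly $\P_\pm(\|\bb^*\|^2>s)\to0$, so it remains to bound $\delta_{K-1}$ from
below. By \citet{MP}, $p^{-1}\Tr(\bS+\mu\bI_p)^{-1}$ converges in probability to the
positive root $m$ of $1/m=\gamma/s_0+1/(1+\gamma m)$. Comparing with \eqref{ridge}
shows that $\Tr\bOmega\to\gamma m=\delta_*$. The projector $\bP_{K-1}$ is a function
of $(\bX,\by)$ and has corank $K-1$. Given $(\bX,\by)$, the variable
$\delta_{K-1}=\|\bP_{K-1}(\bb_\mu+\bd)\|^2$ thus has mean at least
$\Tr\bOmega-Ks_0/p$ and variance at most $(2s_0^2+4s_0\|\bb_\mu\|^2)/p$. Since
$K=o(n)$ and $\delta_*>\delta$, we get $\P_\pm(\delta_{K-1}<\delta)\to0$, uniformly
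over the stated range of $T$. Proposition~\ref{prop:two} gives
$\fR_n(T,\delta)\ge chs_0$, which is the claimed bound.\qed

\end{document}
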